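\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\Pdim}{Pdim}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Pseudo-dimension of quantum circuits: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the pseudo-dimension bounds of Caro and Datta for quantum circuits. Their argument depends on Warren's theorem from real algebraic geometry. Ours counts the local minima of one explicit polynomial, using only calculus and linear algebra. It recovers the bound for a fixed architecture, including the constant. For variable architectures of size $\gamma$ and depth $\delta$, the same calculation improves the dependence $\delta\gamma^2\log\gamma$ to $\gamma\log\gamma$.
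\end{abstract}

\maketitle

\section{Introduction}

How much data is needed to learn a function depends on how rich the class of candidate functions is. For real-valued classes, a standard measure of richness is the pseudo-dimension \citep{Pollard}. \citet{CD} bounded this quantity for the outcome probabilities of quantum circuits. They deduced that circuits of polynomial size can be learned from polynomially many examples, and that a certain finite family of states contains one that is hard to prepare.

Their proof has an easy step and a hard step. The easy step is that outcome probabilities are polynomials in the entries of the gates. The hard step is that polynomials have few sign patterns, and for this they cite \citet{Warren}. Behind that citation lie B\'ezout's theorem, general position arguments, and a topological count of the regions cut out by real hypersurfaces.

In this work we prove the bounds without any of these tools. The hard step is replaced by Lemmas \ref{LemCritical} and \ref{LemSigns}, which together take less than a page. They rely on three facts: a continuous function that tends to infinity attains its minimum on every non-empty closed set, the gradient vanishes at an interior minimum, and a space spanned by $M$ vectors has dimension at most $M$.

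\subsection{Related Work}

The passage from sign patterns to the dimension of a concept class is that of \citet{GJ}, and its application to quantum circuits is due to \citet{CD}. We keep this outline. \citet{KR} follow it for tensor networks, again through Warren's theorem. \citet[Proposition 14]{Zhao} adapt it to function classes given by a family of qubit architectures, with a bound that remains quadratic in the number of gates when the architecture is free. Covering numbers yield generalization bounds in which the logarithm of the number of architectures enters additively \citep{Caro22}, as it does here. Being tied to a fixed accuracy, they do not bound the pseudo-dimension.

For \emph{zero} patterns of polynomials there is a well-known linear algebra proof \citep{RBG}. Our count of \emph{sign} patterns is in that spirit, and it combines two existing devices. The first is to multiply the polynomials in groups and to introduce one new variable per group. This comes from \citet{AFR} and \citet{Alon}, who then invoke the Milnor--Thom theorem. The second is to add a small multiple of a sum of high even powers, so that the critical point equations can be used to lower degrees. This appears in polynomial optimization \citep{HJ}, and similar deformations are standard in algorithms for semi-algebraic sets \citep{BPR}. Our contribution is to observe that the two devices, joined by a minimization over each sign condition, give a complete proof that is strong enough for all the bounds of \citet{CD}.

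\subsection{Overview of Results}

Consider circuits of $\gamma$ two-qudit gates and depth $\delta$, on qudits of dimension $d$. Let $\cF_\cN$ be the class of outcome probability functions of unitary circuits with a fixed architecture $\cN$. Let $\cF_{\delta,\gamma}$ be the class obtained when the architecture varies, and $\cG_{\delta,\gamma}$ its analogue for general quantum operations. Logarithms are to base $2$. The main theorem of \citet{CD} consists of the bounds
\begin{gather*}
\Pdim(\cF_\cN)\leq 8d^4\gamma\log(16e\gamma),\\
\Pdim(\cF_{\delta,\gamma})\leq\cO(\delta d^4\gamma^2\log\gamma),\qquad
\Pdim(\cG_{\delta,\gamma})\leq\cO(\delta d^8\gamma^2\log\gamma).
\end{gather*}
All three follow from the next statement, which collects Theorems \ref{ThmFixed}, \ref{ThmVariable}, \ref{ThmInputs} and \ref{ThmOperations}.

\begin{theorem*}[Pseudo-dimension bounds]
For every architecture $\cN$ of size $\gamma$ and every depth $\delta$,
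\[
\Pdim(\cF_\cN),\ \Pdim(\cF_{\delta,\gamma})\leq 8d^4\gamma\log(16\gamma),\qquad
\Pdim(\cG_{\delta,\gamma})\leq 8d^8\gamma\log(16\gamma).
\]
The same bounds hold when the input state is a further argument of the functions.
\end{theorem*}

Sec.~\ref{SecPrelim} fixes notation and Sec.~\ref{SecBounds} contains the entire proof. Sec.~\ref{SecApplications} records the effect on the two applications, and Sec.~\ref{SecOpen} lists some questions.

\section{Preliminaries}\label{SecPrelim}

\subsection{Quantum Information and Computation}

We work with $n$ qudits, whose state space is $(\IC^d)^{\otimes n}$. Let $X$ be the set of $n$-tuples of unit vectors in $\IC^d$. Each $x\in X$ defines a product state $|x\rangle$, and we abbreviate $|0\rangle^{\otimes n}$ to $|0^n\rangle$.

An \emph{architecture} $\cN$ of \emph{size} $\gamma\geq1$ is a list of $\gamma$ pairs of qudits, which need not be neighbors. A circuit with this architecture applies one gate to each pair, in the order listed. A circuit of \emph{depth} $\delta$, given as $\delta$ layers of parallel gates, takes this form when its gates are listed layer by layer. One-qudit gates count as two-qudit gates. We adopt the standing convention of \citet{CD} that no qudit is left untouched, so
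\begin{equation}\label{EqQudits}
n\leq 2\gamma.
\end{equation}

A \emph{unitary gate} is an arbitrary unitary $d^2\times d^2$ matrix, and $U_\cN$ denotes the unitary implemented by a circuit of such gates. More generally, a gate may be a \emph{quantum operation}, that is, a completely positive, trace-non-increasing linear map on $d^2\times d^2$ matrices. It is then described by a complex $d^4\times d^4$ matrix, and $T_\cN$ denotes the operation implemented by the circuit. On input $|y\rangle$, the outcome $|x\rangle$ has probability $|\langle x|U_\cN|y\rangle|^2$ in the first case and $\langle x|T_\cN(|y\rangle\langle y|)|x\rangle$ in the second.

\subsection{Classical Learning Theory and Complexity Measures}

\begin{definition}[\citealp{Pollard}]
A class $\cF$ of real-valued functions \emph{pseudo-shatters} the points $x_1,\ldots,x_m$ if there are thresholds $c_1,\ldots,c_m\in\IR$ and functions $f_C\in\cF$, one for each $C\subseteq\{1,\ldots,m\}$, with
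\[
f_C(x_i)\geq c_i\iff i\in C.
\]
The \emph{pseudo-dimension} $\Pdim(\cF)$ is the supremum of all $m$ for which such points exist.
\end{definition}

Passing to a subclass or restricting the domain cannot increase the pseudo-dimension.

\begin{definition}
A class $\cF$ is \emph{$(k,D)$-polynomial} if one can assign to each point $x$ a real polynomial $p_x$ of degree at most $D$ in $k$ variables, and to each $f\in\cF$ a vector $\theta_f\in\IR^k$, so that $f(x)=p_x(\theta_f)$ for all $f$ and $x$.
\end{definition}

Finally, $\sigma\in\{\pm1\}^m$ is a \emph{sign pattern} of real polynomials $p_1,\ldots,p_m$ if there is a real point $\theta$ with $\sigma_ip_i(\theta)>0$ for all $i$.

\section{Pseudo-Dimension Bounds for Quantum Circuits}\label{SecBounds}

We begin with the counting argument. The first lemma shows that polynomials of a certain shape have few critical points. The second builds a polynomial of that shape with a critical point for every sign pattern.

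\begin{lemma}\label{LemCritical}
Let $N\geq1$ and $\lambda>0$, and let $g$ be a real polynomial of degree at most $N$ in $z_1,\ldots,z_r$. Then $G=g+\lambda\sum_{j}z_j^{N+1}$ has at most $N^r$ critical points in $\IR^r$.
\end{lemma}

\begin{proof}
Let $Z$ be any finite set of critical points. On $Z$ we have
\[
z_j^N=-\frac{\partial_jg(z)}{(N+1)\lambda}\qquad(1\leq j\leq r),
\]
and the right-hand side has degree less than $N$. So a monomial divisible by some $z_j^N$ agrees on $Z$ with a polynomial of smaller total degree. By induction on the degree, every polynomial agrees on $Z$ with a linear combination of the $N^r$ monomials whose exponents are all less than $N$.

Every function $Z\to\IR$ is the restriction of a polynomial, because $\prod_{w\in Z\setminus\{v\}}\|z-w\|_2^2$ vanishes at each point of $Z$ except $v$. These $N^r$ monomials therefore span $\IR^Z$, and $|Z|\leq N^r$.
\end{proof}

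\begin{lemma}\label{LemSigns}
Let $k,t,D$ be positive integers. Any $kt$ real polynomials $p_1,\ldots,p_{kt}$ of degree at most $D$ in $k$ variables have at most $(2tD+3)^{2k}$ sign patterns.
\end{lemma}

\begin{proof}
Split the polynomials into $k$ groups of size $t$, and let $P_j$ be the product of the $j$th group. Put $N=2tD+3$, and for $(\theta,u)\in\IR^k\times\IR^k$ define
\[
G(\theta,u)=\sum_{j=1}^k\bigl(1-u_jP_j(\theta)\bigr)^2+\lambda\sum_{j=1}^k\bigl(\theta_j^{N+1}+u_j^{N+1}\bigr),
\]
with $\lambda>0$ to be chosen. Since $N+1$ is even, $G$ tends to infinity with $\|(\theta,u)\|_2$, and $G\geq1$ wherever some $p_i(\theta)$ vanishes.

For a sign pattern $\sigma$, consider the closed set
\[
K_\sigma=\{(\theta,u)\mid\sigma_ip_i(\theta)\geq0\text{ for all }i\}.
\]
It contains a zero of the first sum in $G$: take $\theta$ realizing $\sigma$, and $u_j=1/P_j(\theta)$. There are finitely many patterns, so we can fix $\lambda$ so small that $G$ takes a value below $1$ on every $K_\sigma$.

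Now minimize $G$ over $K_\sigma$. At a minimizer $G<1$, so all the inequalities defining $K_\sigma$ are strict. The minimizer is thus an interior point of $K_\sigma$, hence a critical point of $G$, and the signs of the $p_i$ at this point recover $\sigma$. So $G$ has at least as many critical points as there are sign patterns. The first sum in $G$ has degree at most $2tD+2\leq N$, and Lemma \ref{LemCritical} allows at most $N^{2k}$ critical points.
\end{proof}

This count is roughly the square of Warren's. Only its logarithm matters, so we can afford the loss.

\begin{corollary}\label{CorPdim}
Let $k\geq1$ and $D\geq2$. If $\cF$ is a union of at most $D^k$ classes that are $(k,D)$-polynomial, then $\Pdim(\cF)\leq4k\log(8D)$.
\end{corollary}

\begin{proof}
Let $t=\lfloor4\log(8D)\rfloor$, and suppose that $\cF$ pseudo-shatters $kt$ points $x_i$ with thresholds $c_i$. Only finitely many functions $f_C$ are involved, so after lowering the thresholds slightly we have $f_C(x_i)>c_i$ for $i\in C$ and $f_C(x_i)<c_i$ for $i\notin C$. Each vector in $\{\pm1\}^{kt}$ is then a sign pattern of the polynomials $p_{x_i}-c_i$ belonging to one of the classes. Lemma \ref{LemSigns} gives $2^{kt}\leq D^k(2tD+3)^{2k}$. As $\log s\leq\sqrt s$ for $s\geq16$, we have $t^2\leq128D$. Taking $k$th roots yields
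\[
2^t\leq D(2tD+3)^2\leq9t^2D^3\leq1152D^4,
\]
whereas $2^t>\frac12(8D)^4=2048D^4$. Hence $\Pdim(\cF)<kt$.
\end{proof}

\subsection{Fixed Circuit Structure}

For an architecture $\cN$ of size $\gamma$, let $\cF_\cN$ consist of the functions $x\mapsto|\langle x|U_\cN|0^n\rangle|^2$ on $X$, for all choices of unitary gates.

\begin{theorem}\label{ThmFixed}
$\Pdim(\cF_\cN)\leq8d^4\gamma\log(16\gamma)$.
\end{theorem}

We need one observation about circuits. It is due to \citet{CD}, and we include a proof.

\begin{lemma}\label{LemCircuit}
For fixed $\cN$ and $x,y\in X$, the probability $|\langle x|U_\cN|y\rangle|^2$ is a real polynomial of degree at most $2\gamma$ in the $2\gamma d^4$ real and imaginary parts of the gate entries.
\end{lemma}

\begin{proof}
The matrix $U_\cN$ is a product of $\gamma$ factors. Each is a gate tensored with the identity on the other qudits, and so is linear in the entries of that gate. Thus $\langle x|U_\cN|y\rangle=a+ib$ for real polynomials $a,b$ of degree at most $\gamma$, and the probability is $a^2+b^2$.
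\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmFixed}]
By Lemma \ref{LemCircuit}, the class $\cF_\cN$ is $(k,D)$-polynomial with $k=2\gamma d^4$ and $D=2\gamma$. Apply Corollary \ref{CorPdim}.
\end{proof}

\subsection{Variable Circuit Structure}

Let $\cF_\gamma$ be the union of the classes $\cF_\cN$ over all architectures of size $\gamma$. The circuits of depth $\delta$ give the subclass $\cF_{\delta,\gamma}$.

\begin{theorem}\label{ThmVariable}
$\Pdim(\cF_{\delta,\gamma})\leq\Pdim(\cF_\gamma)\leq8d^4\gamma\log(16\gamma)$.
\end{theorem}

\begin{proof}
Keep $k=2\gamma d^4$ and $D=2\gamma$. By \eqref{EqQudits}, the number of architectures is at most $n^{2\gamma}\leq(2\gamma)^{2\gamma}\leq D^k$, so Corollary \ref{CorPdim} applies to the union.
\end{proof}

\begin{remark}\label{RemSharp}
For fixed $d\geq2$, the order $\gamma\log\gamma$ is optimal for $\cF_\gamma$. It suffices to use two levels of each qudit. Let $q=2^\ell$, and take $q$ source qubits labeled by $\{0,1\}^\ell$ together with $q$ target qubits. Given $\pi:\{1,\ldots,q\}\to\{0,1\}^\ell$, put every source in the state $|+\rangle=(|0\rangle+|1\rangle)/\sqrt2$, and for each $i$ apply a CNOT from source $\pi(i)$ to target $i$. This uses $\gamma=2q$ gates. Let $|x_{i,b}\rangle$ be $|1\rangle$ on target $i$, $|0\rangle$ on the sources whose label has $b$th bit $0$, and $|+\rangle$ elsewhere. All amplitudes are non-negative, and the output has non-zero overlap with $|x_{i,b}\rangle$ exactly when $\pi(i)_b=1$. A small positive threshold therefore shows that these $q\ell=\frac\gamma2\log\frac\gamma2$ points are pseudo-shattered.
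\end{remark}

\subsection{Extension to Circuits with Variable Inputs}

Let $\cF'_\gamma$ consist of the functions $(x,y)\mapsto|\langle x|U_\cN|y\rangle|^2$ on $X\times X$, for all unitary circuits of size $\gamma$.

\begin{theorem}\label{ThmInputs}
$\Pdim(\cF'_\gamma)\leq8d^4\gamma\log(16\gamma)$.
\end{theorem}

\begin{proof}
Lemma \ref{LemCircuit} holds for every input $y$. So $\cF'_\gamma$ is also a union of at most $(2\gamma)^{2\gamma}$ classes that are $(2\gamma d^4,2\gamma)$-polynomial, and Corollary \ref{CorPdim} applies.
\end{proof}

\subsection{Extension to Circuits of Quantum Operations}

Let $\cG'_\gamma$ consist of the functions $(x,y)\mapsto\langle x|T_\cN(|y\rangle\langle y|)|x\rangle$ on $X\times X$, for all circuits of $\gamma$ quantum operations. Restricting to depth $\delta$ and to the input $|0^n\rangle$ gives $\cG_{\delta,\gamma}$.

\begin{theorem}\label{ThmOperations}
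$\Pdim(\cG_{\delta,\gamma})\leq\Pdim(\cG'_\gamma)\leq8d^8\gamma\log(16\gamma)$.
\end{theorem}

\begin{proof}
The map $T_\cN$ is a composition of $\gamma$ linear maps, each depending linearly on the $d^8$ complex entries of one gate. For fixed $\cN$, $x$ and $y$, the outcome probability is therefore a polynomial of degree at most $\gamma$ in $k=2\gamma d^8$ real variables. Probabilities are real, so we may replace its coefficients by their real parts. With $D=2\gamma$ there are again at most $(2\gamma)^{2\gamma}\leq D^k$ architectures, and Corollary \ref{CorPdim} applies.
\end{proof}

\section{Applications}\label{SecApplications}

Both applications, and the arguments for them, are those of \citet{CD}. We state the form they take with the bounds above.

\subsection{Lower Bounds on the Gate Complexity of Quantum State Preparation}

For non-empty $C\subseteq\{0,1\}^n$ put $|\psi_C\rangle=|C|^{-1/2}\sum_{x\in C}|x0\rangle$, and put $|\psi_\emptyset\rangle=|0^n1\rangle$.

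\begin{corollary}
For some $C$, preparing $|\psi_C\rangle$ from $|0^{n+1}\rangle$ takes $\Omega(2^n/n)$ two-qubit unitaries, at any depth.
\end{corollary}

\begin{proof}
Suppose that $s$ gates suffice for every $C$. Add identity gates so that each circuit touches all qubits and has size $\gamma=s+n+1$. Since $|\langle x0|\psi_C\rangle|^2\geq2^{-n}$ exactly when $x\in C$, the class $\cF_\gamma$ pseudo-shatters $2^n$ points. Theorem \ref{ThmVariable} gives $2^n\leq128\gamma\log(16\gamma)$, whence $s=\Omega(2^n/n)$.
\end{proof}

\subsection{Learnability of Quantum Circuits}

We use \citet[Corollary 3.3]{AB}, with the fat-shattering dimension bounded by the pseudo-dimension. Let $\cF$ be a $[0,1]$-valued class with $\Pdim(\cF)\leq P$, let $0<\alpha<\beta<1$, and let $\varepsilon,\eta\in(0,1)$. There is a sample size
\begin{equation}\label{EqSample}
m=\cO\left(\frac1\varepsilon\left(P\log^2\frac{P}{(\beta-\alpha)\varepsilon}+\log\frac1\eta\right)\right)
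\end{equation}
such that the following holds for every target $f\in\cF$ and every distribution $\mu$. With probability at least $1-\eta$ over $m$ independent samples from $\mu$, each $h\in\cF$ that is within $\alpha$ of $f$ on the samples satisfies $\mu(|h-f|>\beta)\leq\varepsilon$. Taking $\cF=\cG'_\gamma$ and using Theorem \ref{ThmOperations}, we obtain:

\begin{corollary}
Circuits of $\gamma$ two-qudit quantum operations can be learned in this sense with sample size \eqref{EqSample}, where $P=8d^8\gamma\log(16\gamma)$. The learner needs to know neither the architecture nor the depth.
\end{corollary}

\section{Open Problems}\label{SecOpen}

Remark \ref{RemSharp} obtains the factor $\log\gamma$ from the freedom to rewire the circuit. Is this factor also necessary for some fixed architectures? We have not addressed whether the powers $d^4$ and $d^8$ are optimal for product inputs and measurements. Finally, the auxiliary variables in Lemma \ref{LemSigns} double the exponent. Is there an equally short proof of a bound $(\cO(tD))^k$, which would match Warren's theorem?

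\end{document}
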